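# Edgeworth expansion and second-order optimal weights for the weighted least-squares cross-validation bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** The weighted least-squares cross-validation bandwidth of a kernel density estimator is known to be asymptotically normal when its weight $\gamma$ stays away from zero. Under the assumptions of that theorem, we expand its distribution function with three explicit correction terms and a uniform error $O(n^{-2/5})$. The normal approximation has error of exact order $n^{-1/10}$, also for ordinary cross-validation. With a suitably modified error term, the expansion extends to densities with two square integrable derivatives and to weights tending to zero. We then find the weights that are best to second order for the truncated mean square error of the bandwidth and, for smoother kernels, for the expected integrated square error. For the Gaussian kernel, a weight computed from the cross-validation curve alone gives a smaller expected integrated square error than ordinary cross-validation for all large $n$, at every density with two square integrable derivatives.

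**Keywords:** Kernel density estimation; bandwidth selection; cross-validation; Edgeworth expansion.

**AMS Subject Classification (2010):** 62G07, 62G20, 62E20.

## 1. Introduction

A density $f$ on $\mathbb R$ is estimated from an independent sample $X_1,\dots,X_n$ by $f_n=n^{-1}\sum_iK_h(\cdot-X_i)$, where $\alpha_h=\alpha(\cdot/h)/h$. Let $\mathrm{ISE}(h)=\int(f_n-f)^2$, let $\mathrm{MISE}(h)$ be its expectation, and let $h_{\rm MISE}$ minimise the latter. We write $R(\alpha)=\int\alpha^2$, $\mu_k(\alpha)=\int x^k\alpha$, $\bar\alpha(x)=\alpha(-x)$, $\dot\alpha=(x\alpha)'$, and
$$N=K*\bar K,\qquad M=N-K-\bar K,\qquad L=M-n^{-1}N.$$

Tenreiro (2015) proposed the bandwidth $\hat h_\gamma$ that minimises, over $h>0$,
$$\mathrm{CV}_\gamma(h)=\frac{R(K)}{nh}+\frac{\gamma}{n(n-1)}\sum_{i\ne j}L_h(X_i-X_j),\qquad0<\gamma\le1 .$$
The weight $\gamma=1$ gives the criterion CV and the bandwidth $\hat h_{\rm CV}$ of Rudemo (1982) and Bowman (1984). His main result (Theorem 2) assumes that $f$ has continuous, bounded and integrable derivatives up to order three, that $K$ is a smooth second order kernel, and that $\liminf\gamma>0$. It states that
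$$\frac{\hat h_\gamma}{h_{\rm MISE}}-1=(\gamma^{-1/5}-1)+\gamma^{7/10}n^{-1/10}\sigma_{\rm CV}Z+o_p(n^{-1/10}),\tag{1}$$
where $Z$ is asymptotically standard normal and
$$\sigma_{\rm CV}^2=\frac{2R(\dot M)R(f)}{25\,[R(K)^9\mu_2(K)^2R(f'')]^{1/5}} .$$
Here $R(\dot M)=R(xM')$, by an integration by parts. For $\gamma=1$ this is the limit theorem of Hall and Marron (1987) and Scott and Terrell (1987).

Balancing the two explicit terms of (1) led Tenreiro to a weight $\tilde\gamma$ with $1-\tilde\gamma\sim\frac{35}2\sigma^2_{\rm CV}n^{-1/5}$. The effect of such a weight is smaller than the remainder in (1). That expansion therefore cannot tell whether $\tilde\gamma$ is the right choice, or whether weighting helps at all.

In this paper we replace (1) by an expansion of the distribution function of $\hat h_\gamma$. Under the assumptions of (1) its error is $O(n^{-2/5})$. The same theorem gives (1) with Sobolev smoothness $9/4$ in place of three derivatives, and it allows $\gamma\to0$. It also shows that, for the criterion that motivated $\tilde\gamma$ (truncated, to avoid tail conditions), the best constant is $25$ and not $35/2$.

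We know of no earlier rate of convergence in the limit theorem for $\hat h_{\rm CV}$. The closest work is that of Bhattacharya and Hart (2016) and Barreiro-Ures et al. (2021). They identified a relative bias of order $n^{-1/5}$ in $\hat h_{\rm CV}$, as the mean of the limit law of a second-order term. Small weights are related to their subsampling schemes and to that of Hall and Robinson (2009). In particular, the threshold $n^{4/9}$ met below occurs in Bhattacharya and Hart's variance formula for permuted partitioned cross-validation.

In regression, Chiu (1990) approximated the law of Mallows' bandwidth by that of a linear combination of exponential variables. Edgeworth expansions are available for kernel test statistics (Fan and Linton, 2003) and for density estimates with plug-in bandwidths (Imai and Nishiyama, 2022). Our optimality statements concern the weighted family only. For smooth densities other selectors have faster rates (Hall et al., 1991).

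Section 2 contains the expansion, Section 3 the choice of the weight, and Section 4 the proofs. All results are asymptotic, and no simulations are reported.

## 2. Higher-order behaviour of $\hat h_\gamma$

Let $\mathcal F_\alpha$ be the Fourier transform of $\alpha$, and $H^s$ the space of functions with $\int(1+\xi^2)^s|\mathcal F_\alpha(\xi)|^2d\xi<\infty$. We assume:

**(D)** $f\in H^2$.

**(K.1)** $\mu_0(K)=1$, $\mu_1(K)=0$, $\mu_2(K)\neq0$ and $R(K)<2K(0)$.

**(K.2)** $K$ is twice differentiable, $x^iK^{(j)}$ is bounded and $x^6K^{(j)}$ is integrable, for $0\le i\le j\le2$.

The assumptions of (1) imply these conditions, and also $f\in H^3$.

We take for $\hat h_\gamma$ any measurable global minimiser, with $\hat h_\gamma=\infty$ if there is none. Once $n\gamma$ exceeds a constant depending on $K$, the minimum is almost surely attained and negative. This follows from the signs of the limits of $h\mathrm{CV}_\gamma(h)$ at $0$ and $\infty$. Let $h_\gamma$ minimise $\mathrm E\,\mathrm{CV}_\gamma$, so that $h_1=h_{\rm MISE}$, and put
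$$b=\Big(\frac{R(K)}{n\gamma\mu_2(K)^2R(f'')}\Big)^{1/5},\qquad\varepsilon=\gamma^{9/10}n^{-1/10}\sigma_{\rm CV}.$$

The error of the expansion will be
$$\Delta=\omega_2(b)+\gamma^{-1}\omega_4(b),\qquad\omega_j(h)=\int\xi^4\min(1,|h\xi|^j)\,|\mathcal F_f(\xi)|^2d\xi .$$
When $\liminf\gamma>0$, we have $\Delta=o(1)$ under (D), $\Delta=o(n^{-1/10})$ for $f\in H^{9/4}$, and $\Delta=O(n^{-2/5})$ for $f\in H^3$. For $f\in H^4$, we have $\Delta\to0$ exactly when $n^{4/9}\gamma\to\infty$.

Denote by $\dot M^{*r}$ the $r$-fold convolution of $\dot M$, and set
$$k_r=\frac{2^{r/2-1}(r-1)!\;\dot M^{*r}(0)\int f^r}{\{R(\dot M)R(f)\}^{r/2}} .$$
With $\Phi$ and $\phi$ the standard normal distribution function and density, and $\mathrm{He}_j$ the monic Hermite polynomials, define
$$\begin{aligned}\Psi(z,h)=\Phi(z)-\phi(z)\Big\{&h^{1/2}\frac{k_3}6\mathrm{He}_2+h\Big(\frac{k_4}{24}\mathrm{He}_3+\frac{k_3^2}{72}\mathrm{He}_5\Big)\\&+h^{3/2}\Big(\frac{k_5}{120}\mathrm{He}_4+\frac{k_3k_4}{144}\mathrm{He}_6+\frac{k_3^3}{1296}\mathrm{He}_8\Big)\Big\}(z).\end{aligned}$$

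**Theorem 1.** *Assume (D), (K.1) and (K.2). There are constants $C$ and $n_0$, depending only on $f$ and $K$, such that for $n\ge n_0$ and every $\gamma\in\,]0,1]$ with $\Delta\le1$,*
$$\sup_{t>0}\left|\mathrm P\Big(\frac{\hat h_\gamma}{h_\gamma}\le t\Big)-\Psi\Big(\frac{t^{9/2}-t^{-1/2}}{5\varepsilon},\,th_\gamma\Big)\right|\le C\Delta$$
*and $|\gamma^{1/5}h_\gamma/h_{\rm MISE}-1|\le C\omega_2(b)$. In particular, both errors are $O(n^{-2/5})$ if $f\in H^3$ and $\liminf\gamma>0$.*

The departure from normality thus has two sources. One is the transformation $t\mapsto t^{9/2}-t^{-1/2}$, which is the same for all $f$ and $K$. The other is the cumulants of the derivative of the criterion.

**Corollary 1.** *Assume (D), (K.1) and (K.2), and let $Z=(\hat h_\gamma/h_\gamma-1)/\varepsilon$.*

*a) If $\Delta\to0$, then $Z\xrightarrow{d}N(0,1)$.*

*b) If $f\in H^{9/4}$ and $\liminf\gamma>0$, then (1) holds and, uniformly in $x$,*
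$$\mathrm P(Z\le x)=\Phi(x)+\phi(x)\Big\{\frac32\varepsilon x^2-\frac{k_3}6h_\gamma^{1/2}(x^2-1)\Big\}+o(n^{-1/10}).$$
*Hence $\sup_x|\mathrm P(Z\le x)-\Phi(x)|$ is of exact order $n^{-1/10}$.*

*c) If $f\in H^4$, then $Z\xrightarrow{d}N(0,1)$ whenever $n^{4/9}\gamma\to\infty$. This range is sharp: if $\mathrm{Var}f^{(4)}(X_1)>0$ and $\gamma=c\,n^{-4/9}$ with $c$ a large enough constant, then $Z$ has a normal limit with variance greater than one.*

## 3. The choice of the weight and an automatic bandwidth

Write $\varepsilon_1=n^{-1/10}\sigma_{\rm CV}$. We first consider the mean square relative error of the bandwidth, truncated so that no tail condition on $f$ is needed:
$$\mathcal R(\gamma)=\mathrm E\min\{1,(\hat h_\gamma/h_{\rm MISE}-1)^2\}.$$

**Theorem 2.** *Assume (K.1), (K.2) and $f\in H^3$. Uniformly for bounded $a\ge0$,*
$$\mathcal R(1-a\varepsilon_1^2)=\varepsilon_1^2-\frac83k_3h_{\rm MISE}^{1/2}\varepsilon_1^3+\Big\{\frac12+\frac{(a-25)^2}{25}\Big\}\varepsilon_1^4+O(n^{-1/2}).$$
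*Moreover, $\inf_{0<\gamma\le1}\mathcal R(\gamma)=\mathcal R(1-25\varepsilon_1^2)+O(n^{-1/2})$.*

For this loss, weighting improves on ordinary cross-validation when $0<a<50$. Tenreiro's value $a=35/2$ achieves 91% of the possible gain.

The value $25$ is larger because $\hat h_{\rm CV}$ has relative bias $-\frac32\varepsilon_1^2$, as the proof shows. For the standard normal density and kernel this is a bias of $-0.182\,n^{-2/5}$, in agreement with Table 1 of Barreiro-Ures et al. (2021).

We turn to the risk of the density estimate itself. This needs no more than (D) from $f$, but we require a smoother kernel:

**(K.3)** $K$ is four times continuously differentiable, and $x^iK^{(j)}$ is bounded and integrable for $0\le i\le j\le4$.

Define
$$\varrho=-\frac{2\int\dot K\dot M}{R(\dot M)},\qquad\hat\varepsilon^2=\frac{2R(\dot M)}{25R(K)^2}\,\hat h_{\rm CV}\,|\mathrm{CV}(\hat h_{\rm CV})|,$$
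and, for a deterministic or random weight,
$$\mathcal D(\gamma)=\frac{\mathrm E\,\mathrm{ISE}(\hat h_\gamma)-\mathrm E\,\mathrm{ISE}(\hat h_{\rm CV})}{\mathrm{MISE}(h_{\rm MISE})}.$$

**Theorem 3.** *Assume (D) and (K.1)–(K.3). Uniformly for bounded $a\ge0$:*

*a) $\mathcal D(1-a\varepsilon_1^2)=\frac2{25}\,a(a-50\varrho)\,\varepsilon_1^4+o(n^{-2/5})$.*

*b) The automatic weight $\hat\gamma=\max\{1/2,(1+a\hat\varepsilon^2)^{-1}\}$ satisfies $\mathcal D(\hat\gamma)=\frac2{25}\,a(a-40\varrho)\,\varepsilon_1^4+o(n^{-2/5})$.*

If $\varrho>0$, the best constants are $a=25\varrho$ in a) and $a=20\varrho$ in b). They differ because $\hat\gamma$ is correlated with the error of $\hat h_{\rm CV}$. For the Gaussian kernel, Parseval's identity gives
$$\varrho=\frac{1-(2/3)^{5/2}}{1-2(2/3)^{5/2}+2^{-5/2}}\approx1.413 .$$
The best deterministic constant is then about $35.3$, twice that of $\tilde\gamma$. The best automatic weight of the form b) is, up to rounding,
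$$\hat\gamma=\max\Big\{\tfrac12,\ \big(1+10.84\,\hat h_{\rm CV}|\mathrm{CV}(\hat h_{\rm CV})|\big)^{-1}\Big\}.$$
It uses no pilot estimate, and at each $f\in H^2$ it gives $\mathcal D(\hat\gamma)<0$ for all large $n$.

## 4. Proofs

Throughout, $n$ is large, $\Delta\le1$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable, with $p\ge6$ fixed. Positive constants $c,C$ depend only on $f$, $K$ and $p$. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$, uniformly in the parameters. Under (D), $f$ is bounded. Since $\omega_j(h)\ge c\min(1,h^j)$ and $nb^5\asymp1/\gamma$,
$$cn^{-1/5}\le b\le Cn^{-1/9},\qquad\varepsilon\ge cn^{-1/2},\qquad\Delta\ge cb^2\ge cn^{-2/5}.\tag{2}$$

We use Rosenthal's inequality and its analogue for U-statistics. The latter follows from Giné, Latała and Zinn (2000, Section 3) and the decoupling inequality of de la Peña (1992). It says that if $T$ is symmetric, $|T|\le a$, $\mathrm ET(x,X_1)=0$ and $\mathrm ET(x,X_1)^2\le\tau^2$ for all $x$, then
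$$\mathrm E\Big|\sum_{i<j}T(X_i,X_j)\Big|^p\le C(n^p\tau^p+n^2a^{p-2}\tau^2).\tag{3}$$

For a symmetric, bounded and integrable $\alpha$, we write the Hoeffding decomposition as
$$V_\alpha(h):=\frac1{n(n-1)}\sum_{i\ne j}\alpha_h(X_i-X_j)=\mathrm EV_\alpha(h)+\Lambda[\alpha_h*f]+W_\alpha(h).$$
Here $\Lambda[g]=\frac2n\sum_i\{g(X_i)-\mathrm Eg(X_i)\}$, and $W_\alpha$ is the U-statistic with the doubly centred kernel $\pi\alpha_h$.

Put $D\alpha=\dot\alpha$ and $\Theta=\xi\partial_\xi$. Then $h\partial_h\alpha_h=-(D\alpha)_h$ and $\mathcal F_{D\alpha}=-\Theta\mathcal F_\alpha$. Let $J=2$, or $J=4$ when (K.3) is assumed. For $j\le J$, the functions $D^jK$, $D^jN$ and $D^jM$ are bounded and integrable.

The function $q=|1-\mathcal F_K|^2=1+\mathcal F_M$ is even and of class $C^6$. Taylor's formula gives, for $0\le j\le J$,
$$|\Theta^jq(\xi)-4^{j-1}\mu_2(K)^2\xi^4|\le C\xi^4\min(1,\xi^2).\tag{4}$$
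For $1\le j\le J$ we also have $|\mathcal F_{D^jK}|+|\mathcal F_{D^jN}|\le C\min(1,\xi^2)$ and $|\mathcal F_{D^jM}|\le C\min(1,\xi^4)$.

**Lemma 1.** *a) With $v=\min(h,1)$, we have $\mathrm E|nhW_\alpha(h)|^p\le C(v^{p/2}+n^{2-p}v)$, where $C$ also depends on bounds for $\sup|\alpha|$ and $\int|\alpha|$.*

*b) If $h\le1$ and $|\mathcal F_g(\xi)|\le C\min(1,h^2\xi^2)|\mathcal F_f(\xi)|$, then $R(g)\le Ch^4$, $\sup|g|\le Ch^{3/2}$ and*
$$\|\Lambda[g]\|_p\le C(n^{-1/2}h^2+n^{-5/6}h^{3/2}).$$

*c) For $1\le j\le J$ and $h\in[b/4,4b]$, we have $R((D^jL)_h*f)\le Ch^4\omega_4(h)$ and*
$$\|nh\{V_{D^jL}(h)-\mathrm EV_{D^jL}(h)\}\|_p\le Cn^{1/2}h^3 .$$

*Proof:* Part a) is (3) with $T=h\,\pi\alpha_h$.

In b), the first bound is Parseval's identity. The second follows from the Cauchy–Schwarz inequality and $\int\min(\xi^{-4},h^4)d\xi=Ch^3$. Rosenthal's inequality then gives the third.

In c), Parseval's identity gives the bound $Ch^4\{\omega_4(h)+n^{-2}\}$, and $n^{-2}\le C\omega_4(h)$ by (2). The last claim follows from a), b) and (2). ■

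The next lemma is a version, with all moments, of the uniform approximation of Nolan and Pollard (1987). Set
$$B(h)=\frac1{2\pi}\int q(h\xi)|\mathcal F_f(\xi)|^2d\xi,\qquad m_\gamma(h)=\frac{R(K)}{nh}+\gamma B(h).$$

**Lemma 2.** *Outside a negligible event that does not depend on $\gamma$,*
$$\sup_{h>0}\left|\frac{\mathrm{CV}_\gamma(h)+\gamma R(f)+\gamma\Lambda[f]}{m_\gamma(h)}-1\right|\le n^{-1/20}\tag{5}$$
*and $\hat h_\gamma\in[b/2,2b]$. Also $h_\gamma\in[b/2,2b]$.*

*Proof:* The function $B$ is continuous and positive. It satisfies $B(h)\sim\mu_2(K)^2R(f'')h^4/4$ at zero and tends to $R(f)$ at infinity. Hence $B(h)\asymp\min(h,1)^4$.

The numerator in (5) equals $m_\gamma+\gamma\Xi$, where
$$\Xi(h)=W_L(h)+\Lambda[M_h*f+f]-n^{-1}\{\mathrm EV_N(h)+\Lambda[N_h*f]\}.$$
As $\gamma m_1\le m_\gamma$, (5) follows by Markov's inequality once we show that $\|\sup_h|\Xi|/m_1\|_p\le Cn^{-1/10}$ for every $p$. The last term of $\Xi$ is $O(n^{-1})$, while $m_1\ge cn^{-4/5}$.

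For the other two terms, let $t$ run over the integer powers of $2$. Bound the supremum over $[t,2t]$ by the absolute value at $t$ plus the integral of the absolute derivative. Lemma 1.a), applied to $L$ and $\dot L$, gives, with $v=\min(t,1)$,
$$\mathrm E\sup_h\Big|\frac{W_L}{m_1}\Big|^p\le C\sum_t\frac{v^{p/2}+n^{2-p}v}{(1+ntv^4)^p}\le Cn^{-p/10}.$$
By Lemma 1.b), the linear term contributes, in $L^p$ norm and for $h\le1$, at most
$$C\sum_{t<1}\frac{n^{1/2}t^3+n^{1/6}t^{5/2}}{1+nt^5}\le Cn^{-1/10}.$$
For $h\ge1$ it contributes $O(n^{-1/2})$. Indeed, $\|\Lambda[f]\|_p\le Cn^{-1/2}$, and $\|\Lambda[\alpha_h*f]\|_p\le Cn^{-1/2}/h$ for $\alpha=M,\dot M$. This proves (5).

By (5), $m_\gamma(\hat h_\gamma)\le(1+o(1))m_\gamma(b)$. The same holds for $h_\gamma$, because $\mathrm E\,\mathrm{CV}_\gamma+\gamma R(f)=m_\gamma+O(\gamma/n)$. Finally, $nb\,m_\gamma(tb)/R(K)$ is at least $t^{-1}+c\min(t,1/b)^4$. It converges locally uniformly to $t^{-1}+t^4/4$, whose only minimiser is $1$. ■

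We shall work with the normalised derivative
$$G(h)=\frac{nh^2}{R(K)}\mathrm{CV}_\gamma'(h)=-1-\frac{\gamma nh}{R(K)}V_{\dot L}(h),\qquad\bar G=\mathrm EG .$$

**Lemma 3.** *For $h\in[b/4,4b]$ and $0\le j<J$,*
$$(h\partial_h)^j(\bar G+1)=5^j(h/b)^5\{1+O(\omega_2(b))\}.$$
*Consequently $h_\gamma=b\{1+O(\omega_2(b))\}$ and, for $th_\gamma\in[b/4,4b]$,*
$$\bar G(th_\gamma)=(t^5-1)\{1+O(\omega_2(b))\}.$$

*Proof:* For $1\le j\le J$, (4) gives
$$\begin{aligned}(h\partial_h)^j\mathrm EV_L(h)&=\frac1{2\pi}\int(\Theta^jq-n^{-1}\Theta^j\mathcal F_N)(h\xi)|\mathcal F_f(\xi)|^2d\xi\\&=4^{j-1}\mu_2(K)^2R(f'')h^4+O(h^4\omega_2(h)+h^2/n).\end{aligned}$$
By (2), $h^2/n\le Ch^4\omega_2(h)$. Leibniz' rule yields the first claim. The others follow from $\bar G(h_\gamma)=0$, integrating the case $j=1$ for the last one. ■

Let $\sigma_h=n^{-1}\{2R(\dot M)R(f)/h\}^{1/2}$ and $S(h)=\{V_{\dot L}(h)-\mathrm EV_{\dot L}(h)\}/\sigma_h$. Then
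$$G(h)=\bar G(h)-5\varepsilon(h/b)^{1/2}S(h).\tag{6}$$

The proof of the next proposition uses two classical devices: Lindeberg's replacement method for quadratic forms (see Rotar', 1979) and the symmetrisation argument of Götze (1979).

**Proposition 1.** *For $h\in[b/4,4b]$, we have $\|S(h)\|_p\le C$ and*
$$\sup_z|\mathrm P(S(h)\le z)-\Psi(z,h)|\le C\Delta .$$

*Proof:* Write $S=\sum_i\ell(X_i)+\sum_{i<j}T(X_i,X_j)$, where
$$\ell=\frac{2\{g-\mathrm Eg(X_1)\}}{n\sigma_h},\qquad g=\dot L_h*f,\qquad T=\frac{2\,\pi\dot L_h}{n(n-1)\sigma_h}.$$
Since $(n\sigma_h)^{-1}\asymp h^{1/2}$, Lemma 1 and the boundedness of $f$ give
$$|\ell|\le Ch^2,\quad n\mathrm E\ell(X_1)^2\le C\Delta,\quad|T|\le\frac C{nh^{1/2}},\quad\sup_x\mathrm ET(x,X_1)^2\le\frac C{n^2}.\tag{7}$$
The moment bound follows from (3) and Rosenthal's inequality.

*Step 1: traces.* Let $A$ and $A_0$ be the integral operators on $L^2(f)$ with kernels $\frac{n-1}2T$ and $\dot L_h(x-y)/(n\sigma_h)$. Then $A=PA_0P$, where $P$ projects onto the centred functions. Both operators have bounded Hilbert–Schmidt norm and operator norm $O(h^{1/2})$. Also $\|A-A_0\|_{\rm HS}\le2\|A_01\|\le Ch^{5/2}$.

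For $r\ge2$,
$$\operatorname{tr}A_0^r=\frac1{(n\sigma_h)^rh}\int\dot L(u_1)\cdots\dot L(u_{r-1})\dot L(u_1+\dots+u_{r-1})F(hu)\,du,$$
where $F(u)=\int f(x)f(x+u_1)\cdots f(x+u_1+\dots+u_{r-1})dx$. By (D), $F$ has bounded second derivatives. Its gradient vanishes at $0$, because $\int f^{r-1}f'=0$. Thus $F(hu)=\int f^r+O(h^2|u|^2)$. Since $\int u^2|\dot L|\le C$ and $\dot L-\dot M=-\dot N/n$, we obtain
$$2^{r-1}(r-1)!\operatorname{tr}A^r=k_rh^{r/2-1}+O(h^2),\qquad2\le r\le6,\tag{8}$$
with $k_2=1$.

*Step 2: Gaussian replacement.* Choose an orthonormal basis $(e_k)$ of the centred functions with $Ae_k=\lambda_ke_k$. Put $\ell_k=n^{1/2}\langle\ell,e_k\rangle$, so that $\sum\ell_k^2\le C\Delta$. In $S$, replace successively the vectors $(e_k(X_i))_k$ by independent standard Gaussian sequences $(\Gamma_{ik})_k$.

At stage $i$, the part of the statistic involving $X_i$ is $Y_i=\sum_kw_ke_k(X_i)$, with
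$$w_k=n^{-1/2}\ell_k+\frac{2\lambda_k}{n-1}\Big(\sum_{j<i}\Gamma_{jk}+\sum_{j>i}e_k(X_j)\Big).$$
Given the other variables, $Y_i$ and its replacement have mean zero and the same variance $\sum w_k^2$. By Jensen's inequality, the third absolute moment of the replacement is at most $C\,\mathrm E|Y_i|^3$. By Taylor's formula, stage $i$ therefore changes the characteristic function at $s$ by at most $C|s|^3\mathrm E|Y_i|^3$.

Given $X_i=x$, the variable $Y_i$ is the sum of $\ell(x)$, of $\sum_{j>i}T(x,X_j)$, and of a centred normal variable with variance $O(1/n)$. Rosenthal's inequality and (7) give $\sum_i\mathrm E|Y_i|^3\le C(n^{-1/2}+h^2\Delta)$.

Put $U_k=n^{-1/2}\sum_i\Gamma_{ik}$. After all the replacements, the statistic is
$$Q=\sum_k\{\lambda_k(U_k^2-1)+\ell_kU_k\}$$
plus $\sum_k\lambda_k(1-\hat v_k)$, where $\hat v_k$ is the sample variance of $(\Gamma_{ik})_i$. This extra term is independent of $Q$, centred, and of variance $O(1/n)$. Hence
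$$|\mathrm Ee^{isS}-\mathrm Ee^{isQ}|\le C(s^2+|s|^3)(n^{-1/2}+h^2\Delta).\tag{9}$$

*Step 3: $|s|\le n^{1/60}$.* Here $|s|^3h^{1/2}\to0$, by (2). We have
$$\mathrm Ee^{isQ}=\prod_k\frac{e^{-is\lambda_k}}{(1-2is\lambda_k)^{1/2}}\cdot\exp\Big\{-\frac{s^2}2\sum_k\frac{\ell_k^2}{1-2is\lambda_k}\Big\}.\tag{10}$$
The last exponent has nonpositive real part, so the last factor is $1+O(s^2\Delta)$. By (8), the logarithm of the product is
$$-\frac{s^2}2+\sum_{r=3}^5k_rh^{r/2-1}\frac{(is)^r}{r!}+O(h^2(s^2+s^6)).$$
Let $\psi$ be the Fourier–Stieltjes transform of $\Psi(\cdot,h)$. Expanding the exponential in powers of $h^{1/2}$ gives
$$|\mathrm Ee^{isQ}-\psi(s)|\le C\Delta(s^2+s^{12})e^{-s^2/2}.$$
With (9) and (2), this yields
$$\int_{|s|\le n^{1/60}}\frac{|\mathrm Ee^{isS}-\psi(s)|}{|s|}ds\le C\Delta+Cn^{1/20}(n^{-1/2}+h^2\Delta)\le C\Delta .$$

*Step 4: $n^{1/60}\le|s|\le n^{2/5}$.* Let $m=\lfloor n/2\rfloor$ and let $(X_j')$ be an independent copy of the sample. Put
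$$\eta_j=T(\cdot,X_j)-T(\cdot,X_j'),\qquad\eta=\sum_{j>m}\eta_j .$$
Condition on $X_1,\dots,X_m$, apply the Cauchy–Schwarz inequality, and then integrate these $m$ variables first. This gives
$$|\mathrm Ee^{isS}|^2\le\mathrm E\Big|\int e^{is\eta(x)}f(x)dx\Big|^m .$$

Note that $\int\eta f=0$, and let $v=\int\eta^2f$ and $w=\int|\eta|^3f$. By (7) and Rosenthal's inequality, $\sup_x\|\eta(x)\|_p\le Cn^{-1/2}$ for all $p$. So $w\le n^{-29/20}$ outside a negligible event.

Next, $v=\sum_j\|\eta_j\|^2+\sum_{j\ne l}\langle\eta_j,\eta_l\rangle$, with norms and products in $L^2(f)$. By (8), $\mathrm Ev\sim2/n$. The terms of the first sum are independent and $O(n^{-2})$. The second sum is a degenerate U-statistic in the pairs $(X_j,X_j')$. Its kernel is $O(n^{-2})$, and
$$\mathrm E(\langle\eta_j,\eta_l\rangle^2\mid\eta_j)=8(n-1)^{-2}\|A\eta_j\|^2\le Chn^{-4}.$$
By (3), $\|v-\mathrm Ev\|_p\le Cn^{-1}h^{1/2}$. So $v\ge1/n$ outside a negligible event.

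Outside these two events, $s^2v\le s^2w^{2/3}\le1$ and $|s|w\le n^{-21/20}$. Therefore
$$\Big|\int e^{is\eta}f\Big|\le1-\frac{s^2v}2+\frac{|s|^3w}6\le1-\frac{s^2}{4n}.$$
It follows that $\mathrm Ee^{isS}$, like $\psi(s)$, is $O(n^{-1})$ in this range.

Esseen's smoothing inequality (Feller, 1971, Section XVI.3), with cut-off $n^{2/5}$, now bounds the supremum in the statement by $C(\Delta+n^{-2/5})\le C\Delta$. ■

**Proof of Theorem 1:** The claim on $h_\gamma/h_{\rm MISE}$ follows from Lemma 3, applied with the weights $\gamma$ and $1$.

We first show that $G$ is increasing on all but very small scales. On $[b/4,4b]$ it is an absolutely continuous function of $y=\log h$. By Lemmas 3 and 1.c), its derivative is at least $c+\Upsilon(y)$, where
$$\|\Upsilon(y)\|_p\le C\gamma n^{1/2}b^3\le Cn^{-1/10}.$$
Take $p>20$. By Fubini's theorem and Markov's inequality, $(\int|\Upsilon|^pdy)^{1/p}\le n^{-1/20}$ except with probability $O(n^{-p/20})$. By Hölder's inequality, the increment of $G$ over any $y$-interval of length $d\ge1/n$ is then at least $d(c-n^{1/p-1/20})>0$.

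Now let $h\in[b/2,2b]$ and $h_\pm=he^{\pm1/n}$. Since $G(\hat h_\gamma)=0$, Lemma 2 and the previous paragraph give, for every $A$,
$$\mathrm P(G(h_-)\ge0)-O(n^{-A})\le\mathrm P(\hat h_\gamma\le h)\le\mathrm P(G(h_+)\ge0)+O(n^{-A}).\tag{11}$$
Write $h=th_\gamma$ and $z(t)=(t^{9/2}-t^{-1/2})/(5\varepsilon)$. By (6), Lemma 3 and (2), the event $G(h_\pm)\ge0$ is the event $S(h_\pm)\le z_\pm$, for deterministic numbers
$$z_\pm=z(t)\{1+O(\omega_2(b))\}+O(n^{-1/2}).\tag{12}$$
The functions $\partial_z\Psi$, $z\partial_z\Psi$ and $h\partial_h\Psi$ are bounded for $h\le1$. So Proposition 1 shows that both sides of (11) equal $\Psi(z(t),h)+O(\Delta)$.

If $h\notin[b/2,2b]$, then $|z(t)|\ge c\max(1,t^{9/2})/\varepsilon$. In that case $\Psi(z(t),h)$ and $\mathrm P(\hat h_\gamma\le h)$ are both within $O(n^{-1})$ of $0$, or both within $O(n^{-1})$ of $1$. ■

From (11), (12) and $\|S\|_p\le C$ we also see that
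$$\{|\hat h_\gamma/h_\gamma-1|>n^{1/100}\varepsilon\}\ \text{ is negligible.}\tag{13}$$

**Proof of Corollary 1:** For $|x|\le\log n$ we have $z(1+\varepsilon x)=x+\frac32\varepsilon x^2+O(\varepsilon^2|x|^3)$. Inserting this in Theorem 1 gives a) and the expansion in b), where larger $|x|$ are covered by monotonicity. The lower bound in b) is seen at $x=1$. Formula (1) follows from
$$\hat h_\gamma/h_{\rm MISE}=\gamma^{-1/5}\{1+O(\omega_2(b))\}(1+\varepsilon Z).$$

The first claim of c) is a case of a). For the second, $\Delta\le1$ eventually if $c$ is large. For $h\sim b$, we have $h^{-4}\dot L_h*f\to-\mu_2(K)^2f^{(4)}$ in $L^2$, and $nh^9$ has a positive limit. Hence $\sum\ell_k^2$ converges to some $v_0>0$. By (8)–(10), $S(h)\xrightarrow{d}N(0,1+v_0)$. By (11) and (12), $Z$ has the same limit. ■

**Proof of Theorem 2:** Let $1/2\le\gamma\le1$, so that $\Delta=O(\varepsilon^4)$ and $\delta:=h_\gamma^{1/2}\asymp\varepsilon$. Put $u=\hat h_\gamma/h_\gamma-1$, and let $\mathrm E^*$ denote expectation restricted to $|u|\le n^{1/100}\varepsilon$.

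In $\mathrm E^*u^k$, for $k=1,2$, we may replace the law of $u$ by the signed measure of Theorem 1. Integration by parts shows that the error is $O((n^{1/100}\varepsilon)^k\varepsilon^4)$. We change variable to $z=z(1+u)$. Then $\varepsilon z=u+\frac32u^2+\frac{11}8u^3+O(u^4)$, and so
$$u=\varepsilon z-\tfrac32\varepsilon^2z^2+\tfrac{25}8\varepsilon^3z^3+O(\varepsilon^4z^4),\qquad u^2=\varepsilon^2z^2-3\varepsilon^3z^3+\tfrac{17}2\varepsilon^4z^4+O(\varepsilon^5|z|^5).$$

In this variable the signed measure has distribution function
$$\Psi(z,(1+u)h_\gamma)=\Psi(z,h_\gamma)-\tfrac1{12}k_3\delta\varepsilon\,z\,\mathrm{He}_2(z)\phi(z)+O\big(\varepsilon^3(1+z^{10})\phi(z)\big),$$
and its density is bounded by a fixed polynomial times $\phi$. Its first four moments over the range considered are therefore
$$O(\varepsilon^3),\qquad1+\tfrac13k_3\delta\varepsilon+O(\varepsilon^3),\qquad k_3\delta+O(\varepsilon^2),\qquad3+O(\varepsilon^2).$$
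Consequently
$$\mathrm E^*u=-\tfrac32\varepsilon^2+O(\varepsilon^3),\qquad\mathrm E^*u^2=\varepsilon^2-\tfrac83k_3\delta\varepsilon^3+\tfrac{51}2\varepsilon^4+O(\varepsilon^5).$$

Let $r=h_\gamma/h_{\rm MISE}=\gamma^{-1/5}+O(\varepsilon^4)$. By (13),
$$\mathcal R(\gamma)=(r-1)^2+2r(r-1)\mathrm E^*u+r^2\mathrm E^*u^2+O(n^{-1}).\tag{14}$$
For $\gamma=1-a\varepsilon_1^2$, the terms of (14) that depend on $a$ add up to
$$\Big(\frac{a^2}{25}-\frac{3a}5-\frac{7a}5\Big)\varepsilon_1^4+O(\varepsilon_1^5).$$
Since $\frac{51}2+\frac{a^2}{25}-2a=\frac12+\frac{(a-25)^2}{25}$, the first claim follows.

For all $\gamma\ge1/2$, (14) gives $\mathcal R(\gamma)\ge\varepsilon_1^2+(a^2/25-Ca-C)\varepsilon_1^4$. This exceeds $\mathcal R(1)$ for large $a$.

Finally, $\gamma^{-1}\mathrm{CV}_\gamma=\mathrm{CV}+(\gamma^{-1}-1)R(K)/(nh)$, so $\hat h_\gamma$ is nonincreasing in $\gamma$, as Tenreiro (2015) observed. For $\gamma<1/2$ we thus have $\hat h_\gamma\ge\hat h_{1/2}$. Since $\hat h_{1/2}/h_{\rm MISE}\to2^{1/5}$ in probability, $\mathcal R(\gamma)\ge c$ for these weights. ■

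**Proof of Theorem 3:** *Negligible events may be discarded.* The function $xK$ has an integrable derivative, so $|L(x)|\le C\min(1,1/|x|)$. As $\mathrm{CV}(\hat h_{\rm CV})<0$,
$$\sum_{i\ne j}\big|L\big((X_i-X_j)/\hat h_{\rm CV}\big)\big|\ge(n-1)R(K).$$
Hence at least $cn\ge7$ pairs of observations lie within distance $Cn\hat h_{\rm CV}$. A graph with seven edges contains a forest with four edges. A union bound over such forests gives $\mathrm P(\hat h_{\rm CV}\le t)\le Cn^8(nt)^4$, and therefore $\mathrm E\hat h_{\rm CV}^{-2}\le Cn^6$.

For any weight, $\hat h_\gamma\ge\hat h_{\rm CV}$, so $\mathrm{ISE}(\hat h_\gamma)\le2R(K)/\hat h_{\rm CV}+2R(f)$. By the Cauchy–Schwarz inequality, negligible events contribute $O(n^{-A})$ to the risks.

*A pathwise expansion.* Write $h=h_1e^y$ with $|y|\le1$. Take $G$ with weight $1$, regarded as a function of $y$, and put $\zeta=G-\bar G$. By Lemma 3, $\bar G(0)=0$, $g_1:=\bar G'(0)\to5$, $g_2:=\bar G''(0)\to25$, and $\bar G'''$ is bounded.

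Let $K^s=(K+\bar K)/2$. Expanding the square gives $\mathrm{ISE}-\mathrm{CV}-R(f)=2W_{K^s}+\Lambda[K_h*f]$. Therefore
$$\frac{d}{dy}\mathrm{ISE}=\frac{R(K)}{nh_1}e^{-y}(G+\chi),\qquad\chi(y)=-\frac{nh}{R(K)}\{2W_{\dot K^s}(h)+\Lambda[\dot K_h*f]\}.$$

By Lemma 1, the derivatives of $\zeta$ and $\chi$ of orders $0$ to $3$ have $L^p$ norm $O(\varepsilon_1)$ at each $y$. Put $\bar\varepsilon=n^{1/100}\varepsilon_1$. Outside a negligible event, the derivatives of orders $0$ to $2$ are then bounded by $\bar\varepsilon$ on $[-1,1]$, Lemma 2 applies, and $|\Lambda[f]|\le n^{-2/5}$. We work outside that event.

Let $\beta=\gamma^{-1}-1\le C\varepsilon_1^2$. Since $G'\ge c$, the point $y_\beta=\log(\hat h_\gamma/h_1)$ is the unique solution of $G(y)=\beta$. Hence $dy_\beta/d\beta=1/G'(y_\beta)$ and $y_\beta=-\zeta/g_1+O(\bar\varepsilon^2)$. Here and below, functions without an argument are evaluated at $0$. Taylor's formula gives
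$$\frac{nh_1}{R(K)}\frac{d}{d\beta}\mathrm{ISE}(\hat h_\gamma)=\frac{e^{-y_\beta}\{\beta+\chi(y_\beta)\}}{G'(y_\beta)}=\frac{\beta+\chi+\Omega}{g_1}+O(\bar\varepsilon^3),$$
where
$$\Omega=\frac{(1+g_2/g_1)\chi\zeta-\chi'\zeta-\chi\zeta'}{g_1}.$$
Integrating, and using $\bar\varepsilon^3=o(\varepsilon_1^2)$, we get
$$\frac{nh_1}{R(K)}\{\mathrm{ISE}(\hat h_\gamma)-\mathrm{ISE}(\hat h_{\rm CV})\}=\frac{\beta^2/2+\beta\chi+\beta\Omega}{g_1}+o(\varepsilon_1^4).\tag{15}$$
The remainder has a deterministic bound that is uniform in $\beta$, so (15) also holds for random $\beta\le C\varepsilon_1^2$.

*Expectations.* We have $\mathrm E\chi=0$. Degenerate and linear parts are uncorrelated. By Lemma 1.c), the linear parts of $\zeta$ and $\zeta'$ are $o(\varepsilon_1)$ in $L^2$. Moreover,
$$\mathrm E\,W_{\alpha_1}(h)W_{\alpha_2}(h)=\frac2{n^2h}\Big\{R(f)\int\alpha_1\alpha_2+o(1)\Big\}.$$
Hence
$$\mathrm E\chi\zeta=\frac{4h_1R(f)}{R(K)^2}\int\dot K\dot M+o(\varepsilon_1^2)=-25\varrho\varepsilon_1^2+o(\varepsilon_1^2).$$
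Differentiating $hW_\alpha(h)$ in $y$ replaces $\alpha$ by $-x\alpha'$, and $-\int x(\alpha_1\alpha_2)'=\int\alpha_1\alpha_2$. So $\mathrm E(\chi'\zeta+\chi\zeta')$ has the same expansion as $\mathrm E\chi\zeta$. It follows that $\mathrm E\Omega=-25\varrho\varepsilon_1^2+o(\varepsilon_1^2)$.

In a), $\beta=a\varepsilon_1^2+O(\varepsilon_1^4)$ is deterministic. The expectation of (15) is then $a(a-50\varrho)\varepsilon_1^4/10+o(\varepsilon_1^4)$.

In b), (5) gives $|\mathrm{CV}(\hat h_{\rm CV})|=R(f)+O(n^{-2/5})$. Hence
$$\beta=a\hat\varepsilon^2=a\varepsilon_0^2\{1-\zeta/g_1+O(\bar\varepsilon^2)\},$$
with a deterministic $\varepsilon_0\sim\varepsilon_1$. The term $\beta\chi/g_1$ now has expectation $a\varrho\varepsilon_1^4+o(\varepsilon_1^4)$, while the other terms are unchanged to this order. The expectation of (15) becomes $a(a-40\varrho)\varepsilon_1^4/10+o(\varepsilon_1^4)$.

Both claims now follow from $R(K)/(nh_1)\sim\frac45\mathrm{MISE}(h_1)$. ■
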